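# UNIQUENESS OF THE EQUILIBRIUM POSITION OF A CAVITATING FINITE JOURNAL BEARING FED AT THE WIDEST GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider an aligned circular journal bearing of finite length, with the lubricant entering at atmospheric pressure where the gap is widest. Under Reynolds' cavitation condition the pressure solves a linear complementarity problem. We prove that, for every length, the magnitude of the load increases strictly from $0$ to $\infty$ as the eccentricity increases from $0$ to $1$. Every load therefore determines exactly one position of the journal. We also show that the cavitation boundary is an analytic curve, monotone on each side of the midplane. In contrast, a partial bearing of arc at most $180^\circ$ whose edges are fixed in space always has loads with at least two equilibrium positions.

AMS Subject Classifications: 35J86, 35R35, 76D08, 90C33.

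Key Words: Journal bearing; cavitation; linear complementarity problem; dual linear program; equilibrium.

## SIGNIFICANCE AND EXPLANATION

Lubrication theory computes the load on a bearing from the position of the shaft. In practice the load is given and the position is wanted, and designers obtain it by reading a computed curve backwards. For the classical model behind these curves, we prove that this procedure has exactly one answer, whatever the length of the bearing and the size of the load.

## 1. Introduction

Let $\Omega=(-\alpha,\alpha)\times(-\ell,\ell)$, where $0<\alpha\le\pi$ and $\ell>0$. The angle $\theta$ is measured from the narrowest part of the gap in the direction of rotation, $z$ is the axial coordinate, and $\ell$ is the ratio of length to diameter. At eccentricity $\varepsilon\in(0,1)$ the gap is $H=1-\varepsilon\cos\theta$. The dimensionless pressure is the function $P\in H^1_0(\Omega)$ satisfying
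$$P\ge0,\qquad -\operatorname{div}(H^3\nabla P)+H'\ge0,\qquad \big(P,\,-\operatorname{div}(H^3\nabla P)+H'\big)=0. \tag{1.1}$$
The load $W=(W_r,W_t)$ has radial and tangential components
$$W_r=\int_\Omega P\cos\theta,\qquad W_t=-\int_\Omega P\sin\theta .$$
The case $\alpha=\pi$ is the full bearing fed at the widest gap. Its equilibrium position is unique for all loads precisely when $\varepsilon\mapsto|W(\varepsilon)|$ is one-to-one.

The monotonicity of $|W|$ is familiar from computation (Raimondi and Boyd [1958]). The infinitely short and infinitely long bearings reduce to quadratures (Sommerfeld [1904], Pinkus and Sternlicht [1961]). For finite bearings, qualitative properties of the pressure were established by Cimatti [1977]; see also Kinderlehrer and Stampacchia [1980, Chapter VII]. Ciuperca, Jai, and Tello [2009] used degree theory to prove the existence of equilibria in journal bearings. We know of no proof of uniqueness for all loads in a finite bearing with Reynolds' cavitation condition.

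Cryer and Dempster [1978] showed that $P$ minimizes every positively weighted load subject to the two inequalities in (1.1). This gives comparison theorems for a fixed operator, but it does not settle the question. The operator changes with $\varepsilon$, the gap widens in one place as it narrows in another, and the weights $\cos\theta$ and $-\sin\theta$ change sign.

Here we prove that $|W|$ is strictly increasing for all $\alpha\in(0,\pi]$ and all $\ell>0$ (Theorem 7.1). The derivative of the load is expressed through the solution of the dual linear program. The contribution of the diverging part of the film, which contains the free boundary, is then dominated by that of its mirror image. This leads to
$$\varepsilon W_t'\ge\tfrac8{25}W_t,\qquad \varepsilon W_r'\ge\tfrac15W_r-\tfrac12W_t ,$$
and these two inequalities suffice.

In (1.1) the entry edge makes a prescribed angle with the line of centres. We do not treat the bearing with no entry edge, for which $P$ is periodic in $\theta$. When the edges are fixed in space, uniqueness can fail (Theorem 8.1).

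Section 2 contains notation and a comparison lemma, and section 3 describes the cavitation region. The load is differentiated in section 4, and its two components are estimated in sections 5 and 6. The main theorems are in section 7, and the counterexample is in section 8.

## 2. Preliminaries

Put
$$c=1/\varepsilon,\quad \delta=c-1,\quad k=\sqrt{c^2-1},\quad h=c-\cos\theta,\quad q=h'=\sin\theta,$$
$$Mv=-\operatorname{div}(h^3\nabla v),\qquad a(u,v)=\int h^3\nabla u\cdot\nabla v,\qquad (v,p)=\int vp .$$
Then $x=\varepsilon^2P$ is the unique solution in $H^1_0(\Omega)$ of
$$x\ge0,\qquad Mx+q\ge0,\qquad (x,Mx+q)=0, \tag{LC}$$
and $W_r=c^2(x,\cos\theta)$, $W_t=c^2(x,-q)$.

Let $D=\{x>0\}$. Let $\Omega^+$ and $\Omega^-$ be the parts of $\Omega$ where $\theta>0$ and $\theta<0$, and let $D^+=D\cap\Omega^+$. We use three standard facts (for the first two see Kinderlehrer and Stampacchia [1980]).

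(a) The Lewy–Stampacchia inequality $0\le Mx+q\le q^+$ holds. On a rectangle, a function $v\in H^1_0$ with $Mv$ bounded lies in $W^{2,r}$ for all $r<\infty$, as is seen by odd reflection in the sides. Hence $x\in C^1(\overline\Omega)$, with bounds locally uniform in $c$, and
$$Mx=-q\,1_D\quad\text{a.e.} \tag{2.1}$$

(b) (The least element property.) If $v\in H^1(\Omega)$, $v\ge0$ and $Mv+q\ge0$, then $x\le v$.

(c) If $U\subset\Omega$ is open, a function in $H^1_0(\Omega)$ belongs to $H^1_0(U)$ iff it vanishes quasi-everywhere outside $U$.

We write
$$\tilde v(\theta,z)=v(-\theta,z),\qquad \bar v(\theta)=\int_{-\ell}^{\ell}v(\theta,z)\,dz,$$
and put $\bar v=0$ for $\alpha<\theta\le\pi$. A function is called *centred* if it is non-negative, even in $z$, and non-increasing in $|z|$.

Sommerfeld's function
$$s(\theta)=\frac{(c+h)\sin\theta}{(2c^2+1)h^2}$$
satisfies
$$h^3s'=h_*-h,\qquad Ms=q,\qquad\text{where } h_*=c-\frac{3c}{2c^2+1}. \tag{2.2}$$
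Its maximum on $[-\pi,\pi]$ is attained at the point $\theta_*\in(0,\pi/2)$ where $h=h_*$.

The next lemma applies the maximum principle to integrals over symmetric intervals in $z$. This device comes from the theory of Steiner symmetrization (Alvino, Trombetti, Díaz, and Lions [1996]).

**Lemma 2.1**

Let $g$ be bounded and centred on $\Omega^+$, and non-increasing in $\theta$. Let $v\in H^1_0(\Omega^+)$ solve $Mv=qg$. Then $v$ is centred, and $\bar v/s$ is non-increasing on $(0,\pi)$.

**Proof:** Extend $g$ monotonically to the plane, and convolve it with a product of symmetric decreasing mollifiers. This preserves the hypotheses, so we may assume that $g$ is smooth. Clearly $v$ is non-negative and even in $z$. In the upper half of $\Omega^+$ we have $Mv_z=qg_z\le0$, with $v_z\le0$ on the boundary. Thus $v$ is centred.

For $z\ge0$ put $V=\int_0^zv$, $G=\int_0^zg$ and $w=h^3(sV_\theta-s'V)$. Then $-(h^3V_\theta)_\theta-h^3V_{zz}=qG$, so that
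$$\frac{w_\theta}{qs}=\frac Vs-G-m\Big(\frac Vs\Big)_{zz},\qquad m=\frac{h^3s}{q}=\frac{h(c+h)}{2c^2+1}.$$
Differentiate in $\theta$, and use $(V/s)_\theta=w/(h^3s^2)$ and $m'\ge0$. This gives
$$-\Big(\frac{w_\theta}{qs}\Big)_\theta-\frac{w_{zz}}{qs}+\frac{w}{h^3s^2}=G_\theta+\frac{m'v_z}{s}\le0. \tag{2.3}$$
The function $w$ is continuous on $[0,\alpha]\times[0,\ell]$. It vanishes on $z=0$ and on $\theta=0$, it is non-positive on $\theta=\alpha$, and $w_z=0$ on $z=\ell$. At a positive maximum, whether interior or on $z=\ell$, the left side of (2.3) would be positive. Hence $w\le0$. Taking $z=\ell$ proves the lemma. $\square$

We shall combine this lemma with the following remark. If $\varphi\ge0$ is bounded and non-increasing on $(0,T)$, then
$$\int_0^tf\ge0\ \text{ for all } t\le T\quad\text{implies}\quad\int_0^T\varphi f\ge0, \tag{2.4}$$
because $\varphi$ is a superposition of indicators of intervals $(0,t)$.

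## 3. The shape of the cavitation region

**Theorem 3.1**

(i) $x$ is centred, and it vanishes for $\theta\ge\min(\alpha,\theta_*)$.

(ii) $x>0$ at all points of $\Omega$ with $\theta\le0$.

(iii) $x_\theta<0$ in $D^+$. Thus $D=\{(\theta,z)\in\Omega:\theta<\Gamma(z)\}$, where $\Gamma$ is positive, even, and non-increasing in $|z|$.

(iv) $\partial D\cap\Omega$ is a real analytic curve.

Properties such as (i) and (ii) are classical (Cimatti [1977]). The essential point for us is (iii).

**Proof:** (i) By uniqueness $x$ is even in $z$. In $D\cap\{z>0\}$ we have $Mx_z=0$, with $x_z\le0$ on the boundary, so $x$ is centred. Let $t=\min(\alpha,\theta_*)$, and put
$$v(\theta)=\int_\theta^t\frac{h(t)-h}{h^3}\quad(\theta\le t),\qquad v(\theta)=0\quad(\theta\ge t).$$
Then $Mv+q\ge0$. Also $v\ge0$: this is obvious if $t=\alpha$, and otherwise $v=s(\theta_*)-s$ for $\theta\le t$. By (b), $x\le v$. This proves (i), and shows that $x_\theta=0$ on $\theta=\alpha$.

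(ii) By (LC) and (2.1), $\Omega^-\setminus D$ has measure zero. The function $d=\tilde x-x$ therefore satisfies
$$d\in H^1_0(\Omega^+),\qquad Md=q(1+1_D)\ \text{ in }\Omega^+. \tag{3.1}$$
Hence $d>0$ in $\Omega^+$, and so $x>0$ in $\Omega^-$. Hopf's lemma gives $x_\theta(0,z)=-d_\theta(0,z)/2<0$ for $|z|<\ell$. Since $\nabla x$ vanishes at interior zeros of $x$, it follows that $x(0,z)>0$.

(iii) For $0\le\theta<\theta_*$ put
$$u=h^{-2}-h_*^{-2},\qquad \rho=h^3u^2,\qquad \kappa=\frac{2\cos\theta}{h^3u}=\frac{2h_*^2(c-h)}{h(h_*^2-h^2)}.$$
The function $\kappa$ is positive. It is also increasing, since
$$\frac{d\log\kappa}{dh}=\frac{c-h_*}{(h_*-h)(c-h)}-\frac1h-\frac1{h_*+h}\ \ge\ \frac{c-h_*}{h_*-\delta}-\frac3{2\delta}=\frac{3c}{(2c-1)\delta}-\frac3{2\delta}>0.$$
As $Mu=2\cos\theta$, the quotient $r=x/u$ satisfies
$$-\rho^{-1}(\rho r_\theta)_\theta-r_{zz}+\kappa r=-\tfrac12\kappa\tan\theta\quad\text{in }D^+.$$
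Consequently $w=\rho r_\theta=h^3(ux_\theta-u'x)$ satisfies
$$-(w_\theta/\rho)_\theta-w_{zz}/\rho+\kappa w/\rho=-\kappa'r-\tfrac12(\kappa\tan\theta)'<0 .$$
Now $w$ is continuous on $\overline{D^+}$. On $\theta=0$ it is non-positive, because $u'(0)=0$ and $x_\theta\le0$. On the rest of $\partial D^+$ it vanishes, because $x=x_\theta=0$. Hence $w\le0$, and $x_\theta\le u'x/u<0$ in $D^+$.

(iv) Near a point of $\partial D\cap\Omega$ we have $\Delta x=f1_D$, where $f=q/h^3-3qx_\theta/h$ is Hölder continuous and positive. By (i) and (iii), the set $\{x=0\}$ locally contains a quadrant with vertex at that point. At a point where the zero set has positive density, the free boundary is $C^1$ and $x$ is $C^2$ up to it (Caffarelli [1977]). For an equation with analytic coefficients, such a free boundary is analytic (Kinderlehrer and Nirenberg [1977]). $\square$

By Theorem 3.1, Lemma 2.1 applies to (3.1). Therefore
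$$d\ \text{ is centred},\qquad \bar d/s\ \text{ is non-increasing},\qquad (x,-q)=\int_0^\pi\bar d\,q>0. \tag{3.2}$$

## 4. The dual linear program and the derivative of the load

Let $p$ be a smooth function of $\theta$, independent of $c$. Define $y\in H^1_0(D)$ by
$$a(y,v)=(v,p)\quad\text{for all }v\in H^1_0(D). \tag{4.1}$$
Then $y$ is smooth in $D$ and even in $z$.

If $p\ge0$, then $y$ solves the dual linear program of Cryer and Dempster, which is to maximize $(y,-q)$ subject to $y\ge0$ and $My\le p$. Indeed, feasibility follows by testing (4.1) with $\inf(v,ny)$ for $v\ge0$ and letting $n\to\infty$. Optimality follows from $(y,-q)=a(x,y)=(x,p)$. We shall also use (4.1) for weights which change sign.

The following is a special case of the sensitivity theory of Mignot [1976].

**Theorem 4.1**

The function $W_p=c^2(x,p)$ is locally Lipschitz in $\varepsilon$. For almost every $\varepsilon$,
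$$\varepsilon\,\frac{dW_p}{d\varepsilon}=c^2\Big[3c\int h^2\nabla x\cdot\nabla y-2(x,p)\Big]. \tag{4.2}$$

**Proof:** Write $x_c$ for $x$. Adding the variational inequalities for two values of $c$ shows that $c\mapsto x_c$ is locally Lipschitz into $H^1_0(\Omega)$. It therefore has a strong derivative $\sigma$ for almost every $c$. Fix such a $c$.

By (c), $(x_c-x_{c'})^+\in H^1_0(D)$. Divide by $|c-c'|$ and let $c'\to c$ from each side. This shows that both $\sigma^+$ and $\sigma^-$ belong to $H^1_0(D)$.

If $v\in C_0^\infty(D)$, then $x_{c'}>0$ on the support of $v$ for $c'$ near $c$, by (a). Differentiating (2.1) gives
$$a(\sigma,v)=-3\int h^2\nabla x\cdot\nabla v .$$
By density we may take $v=y$. Then $(\sigma,p)=a(\sigma,y)=-3\int h^2\nabla x\cdot\nabla y$. Since $\varepsilon\,d/d\varepsilon=-c\,d/dc$, formula (4.2) follows. $\square$

Choose a primitive $p_1$ of $p$, and introduce the flux and its stream function,
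$$B=-h^3y_\theta-p_1,\qquad \chi(\theta,z)=\int_0^zB(\theta,\zeta)\,d\zeta .$$
In $D$ we have
$$B_\theta=h^3y_{zz},\qquad \chi_\theta=h^3y_z,\qquad \operatorname{div}(h^{-3}\nabla B)=0. \tag{4.3}$$
The next lemma reduces the estimation of (4.2) to the study of $B$ in the fixed rectangle $\Omega^-$.

**Lemma 4.2**

Assume that $y$ is centred for $|\theta|<\min(\alpha,\pi/2)$. Then
$$\int h^2\nabla x\cdot\nabla y\ \ge\ \big(x,(p_1/h)'\big)+\int_{\Omega^+}\frac q{h^2}\,d\,\tilde B .$$

**Proof:** Taking $v=x/h$ in (4.1) gives
$$\int h^2\nabla x\cdot\nabla y=\int\frac{xp}h+\int hq\,xy_\theta=\big(x,(p_1/h)'\big)+\int_{\Omega^+}\frac q{h^2}\,(\tilde x\tilde B-xB).$$
Let $(\theta,z)\in D^+$ with $z>0$. By Theorem 3.1, the segment from $(-\theta,z)$ to $(\theta,z)$ lies in $D\cap\{|\theta|<\pi/2\}$. Hence $\chi(\theta,z)\le\chi(-\theta,z)$, by (4.3).

The function $x(\theta,\cdot)$ is a superposition of indicators of intervals $(-z,z)$ with $(\theta,z)\in D^+$. Therefore $\int xB\,dz\le\int x\tilde B\,dz$ for almost every $\theta>0$. Since $d=\tilde x-x$, the lemma follows. $\square$

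## 5. The tangential component of the load

**Theorem 5.1**

For almost every $\varepsilon$ we have $\varepsilon W_t'\ge\lambda W_t$, where
$$\lambda=\frac{2c^3-4c^2+c+4}{2(c-1)(c+1)^2}>\frac8{25}.$$

**Proof:** Take $p=-q$ and $p_1=-h$. Then $y=x$, and $B=h-h^3x_\theta$ is the circumferential flow of lubricant.

The function $B$ is continuous on $\overline D$. It equals $h$ on $\partial D$, except on the open entry edge $\theta=-\alpha$. On that edge $x$ is smooth, and $B_\theta=h^3x_{zz}=0$. By (4.3), the maximum principle and Hopf's lemma, $B\ge\min h=\delta$. Lemma 4.2 now gives
$$\int h^2|\nabla x|^2\ge\delta\int_0^\pi\frac{\bar d\,q}{h^2}.$$
Both $\bar d/s$ and $h^{-2}$ are non-increasing. Chebyshev's inequality for the measure $sq\,d\theta$, together with (3.2), yields
$$\int_0^\pi\frac{\bar d\,q}{h^2}\ \ge\ (x,-q)\,\frac{\int_0^\pi sq\,h^{-2}}{\int_0^\pi sq}.$$
Differentiating $\int_0^\pi q^2/h=\pi(c-k)$ with respect to $c$, we find
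$$\int_0^\pi\frac{(c+h)q^2}{h^2}=\frac\pi k,\qquad \int_0^\pi\frac{(c+h)q^2}{h^4}=\frac{\pi(2c^2-1)}{2k^5}. \tag{5.1}$$
By (4.2), the required inequality holds with the constant $3c\delta(2c^2-1)/(2k^4)-2$, which equals $\lambda$.

Finally, put $t=c-2>-1$. The inequality $\lambda>8/25$ reads $34t^3+88t^2-15t+6>0$. Its left side is at least $54t^2-15t+6$, which is positive. $\square$

## 6. The radial component of the load

Throughout this section $p=\cos\theta$ and $p_1=q$. We first show that the negative part of this weight does not spoil the sign or the axial monotonicity of $y$ in the narrow half of the gap.

**Lemma 6.1**

Let $y_0\in H^1_0(\Omega^+)$ solve $My_0=\cos\theta$. Then $y_0$ is centred for $0<\theta<\min(\alpha,\pi/2)$.

**Proof:** Let $Au=-h^{-3}(h^3u')'$ in $L^2((0,\alpha),h^3d\theta)$, with Dirichlet conditions. Let $K(t,z)$ solve the heat equation on $(-\ell,\ell)$ with zero boundary values and initial value $1$. Then $K$ is centred, and
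$$y_0(\theta,z)=\int_0^\infty K(t,z)\,\big(e^{-tA}f_0\big)(\theta)\,dt,\qquad f_0=h^{-3}\cos\theta .$$
It suffices to show that $e^{-tA}f_0\ge0$ for $\theta<\min(\alpha,\pi/2)$. This is clear if $\alpha\le\pi/2$, so let $\tau_0=\alpha-\pi/2>0$.

Write $f_\pm(\tau)=f(\pi/2\pm\tau)$. Let $\mathcal K$ be the closed cone of functions $f$ such that
$$f\ge0\ \text{ on }(0,\pi/2),\qquad N_f(\tau):=\int_{\pi/2-\tau}^{\pi/2+\tau}h^3f\ge0\quad(0\le\tau\le\tau_0).$$
It contains $f_0$. Since $e^{-tA}=\lim(I+tA/n)^{-n}$, we need only prove that $u=(A+\mu)^{-1}f$ lies in $\mathcal K$ whenever $f\in\mathcal K$ and $\mu>0$. Put $b=3q/h\ge0$.

We have $u(\pi/2)=\int\gamma h^3f$, where $\gamma$ is the Green's function with pole at $\pi/2$. Away from the pole, $\gamma''+b\gamma'=\mu\gamma$. Moreover $\gamma$ increases to the left of the pole and decreases to its right. Thus $\gamma_-''\le\mu\gamma_-$ and $\gamma_+''\ge\mu\gamma_+$. As $\gamma_-(0)=\gamma_+(0)$ and $\gamma_-(\tau_0)\ge0=\gamma_+(\tau_0)$, we obtain $\gamma_-\ge\gamma_+$ on $[0,\tau_0]$. Consequently
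$$u(\pi/2)\ge\int_0^{\tau_0}\gamma_+N_f'=-\int_0^{\tau_0}\gamma_+'N_f\ge0 .$$
The maximum principle now gives $u\ge0$ on $(0,\pi/2)$.

Next, integrate $\mu h^3u-(h^3u')'=h^3f$ over $(\pi/2-\tau,\pi/2+\tau)$. The result is
$$\mu N_u-N_u''+b_+N_u'=N_f+(b_++b_-)(h^3u)_-\ge0 .$$
Also $N_u(0)=0$ and $N_u'(\tau_0)=(h^3u)_-(\tau_0)\ge0$. Hence $N_u\ge0$, and $u\in\mathcal K$. $\square$

**Lemma 6.2**

The function $y$ is centred for $|\theta|<\min(\alpha,\pi/2)$, and $\chi\ge0$ in $S=(-\alpha,0)\times(0,\ell)$.

**Proof:** Extend $\tilde y_0$ by zero outside $\Omega^-$, and put $y_1=y-\tilde y_0$. For $v\in H^1_0(D)$,
$$a(y_1,v)=\int_{D^+}v\cos\theta+\int_{-\ell}^{\ell}n(z)\,v(0,z)\,dz,\qquad n=\delta^3\,\partial_\theta y_0(0,\cdot).$$
By Lemma 6.1, $n$ is centred. Also $\cos\theta>0$ in $D^+$. Hence $y_1\ge0$.

To see that $y_1$ is centred we use the reflection method (Gidas, Ni, and Nirenberg [1979]). For $0<t<\ell$, let $w=[y_1(\theta,z)-y_1(\theta,2t-z)]^+$ when $z>t$, and $w=0$ otherwise. Both $w$ and its mirror image $w^*$ in the line $z=t$ belong to $H^1_0(D)$. Then
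$$a(w,w)=a(y_1,w-w^*)=\int_t^\ell[n(z)-n(2t-z)]\,w(0,z)\,dz\le0 .$$
Thus $w=0$ for every $t$, and $y_1$ is centred. With Lemma 6.1, this proves the first assertion.

In $D^+$ the functions $y$ and $\tilde y$ satisfy the same equation. They agree on $\theta=0$, and $\tilde y\ge0$ for $0<\theta<\min(\alpha,\pi/2)$. So the restriction of $(y-\tilde y)^+$ to $D^+$ lies in $H^1_0(D^+)$, and it must vanish. It follows that $y_\theta(0,z)\le0$, and hence $\chi(0,z)\ge0$ for $0<z<\ell$.

By (4.3), $\chi\in H^1(S)$. The function $\zeta=\max(-\chi,0)$ vanishes on the sides $z=0$ and $\theta=0$ of $S$, while $y$ vanishes on the other two sides. The integral of their Jacobian over $S$ is therefore zero, and
$$-\int_Sh^{-3}|\nabla\zeta|^2=\int_Sh^{-3}\nabla\chi\cdot\nabla\zeta=\int_S(y_z\zeta_\theta-y_\theta\zeta_z)-\int_S\frac{q\,\zeta_z}{h^3}=-\int_{-\alpha}^0\frac{q\,\zeta(\theta,\ell)}{h^3}\,d\theta\ge0 .$$
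Thus $\zeta=0$. $\square$

Since $d$ is centred and $\chi\ge0$ in $S$, we have $\int d\,\tilde B\,dz\ge0$ for almost every $\theta>0$. Lemma 4.2 therefore gives
$$\int h^2\nabla x\cdot\nabla y\ge\big(x,(q/h)'\big).$$
Put
$$\Theta=\frac{\sin\theta\cos\theta}{h}=\frac{cq}h-q,\qquad \omega=3\Theta'+\tfrac45\cos\theta=\frac{3ck^2}{h^2}-\frac{3c^2}h+\tfrac{11}5(h-c).$$
Then (4.2) shows that, for almost every $\varepsilon$,
$$\varepsilon W_r'-\tfrac15W_r\ \ge\ c^2(x,\omega). \tag{6.1}$$
The dual solution has now been eliminated. To estimate $(x,\omega)$ we need one explicit inequality.

**Lemma 6.3**

We have $\int_0^ts\omega\ge0$ for $0\le t\le\pi/2$, and $\int_0^ts\,(\omega+\tfrac12q)\ge0$ for $0\le t\le\pi$.

**Proof:** Take $h$ as the variable of integration, and put $Y=c^2/h^2-1$. Then
$$G(t):=(2c^2+1)\int_0^ts\omega\,d\theta=\int_\delta^{h(t)}\Big[3Y^2+\tfrac45Y-\frac{3c(c+h)}{h^4}\Big]dh .$$
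Direct integration gives
$$c\,G(\pi/2)=\frac45-\frac6{5\delta}+\frac1{2\delta^2}=\frac2{25}+\frac12\Big(\frac1\delta-\frac65\Big)^2. \tag{6.2}$$
The function $\omega$ is convex in $1/h$, and equals $-3/c$ at $h=c$. On $(0,\pi/2)$ it can therefore change sign only from positive to negative. As $G(0)=0<G(\pi/2)$, the first assertion follows. So does the second for $t\le\pi/2$.

Now let $t\ge\pi/2$, and write $h(t)=c+\xi$ with $0\le\xi\le1$. Then $G(t)=G(\pi/2)+V-U$, where
$$V=\int_c^{c+\xi}\big(3Y^2+\tfrac45Y\big)dh,\qquad U=\int_c^{c+\xi}\frac{3c(c+h)}{h^4}\,dh .$$
The second assertion is a consequence of the three inequalities
$$G(\pi/2)+V\ge0,\qquad U\le\frac{3(1+\xi)}{4k},\qquad \frac{2c^2+1}2\int_0^tsq\ \ge\ \frac{\pi(1+\xi)}{4k}. \tag{6.3}$$

*The first inequality.* The integrand of $V$ is at least $-4/75$, and it is negative only when $h<c\sqrt{15/11}<1.17c$. If $c\le23/8$, this gives $cV\ge-\frac4{75}(0.17)c^2>-\frac2{25}$, and (6.2) applies.

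If $c\ge23/8$, then $\frac45-\frac3{2\delta}\ge0$. We use
$$3Y^2+\tfrac45Y\ge\Big(\frac45-\frac3{2\delta}\Big)Y-\frac3{16\delta^2},\qquad \int_c^{c+\xi}Y\,dh=-\frac{\xi^2}{c+\xi}\ge-\frac1c .$$
With (6.2), these give
$$c\,[G(\pi/2)+V]\ge\frac3{10\delta}+\frac1{2\delta^2}-\frac{3(\delta+1)}{16\delta^2}>0 .$$

*The second inequality.* With $r=c/(c+\xi)$ we have $U=(1-r)(5+5r+2r^2)/(2c)$. The polynomial $(5+5r+2r^2)(7-3r)$ increases to $48$ on $[0,1]$. Hence
$$U\le\frac{24\xi}{c(4c+7\xi)}\le\frac{24(1+\xi)}{c(8c+13)}\le\frac{3(1+\xi)}{4k}.$$
The middle step holds because $(4c+7\xi)(1+\xi)-(8c+13)\xi\ge4-10\xi+7\xi^2>0$. The last holds because $32k\le40c-24\le8c^2+13c$.

*The third inequality.* The function $(c+h)/h^2$ decreases on $(0,\pi)$. By (5.1), its mean with respect to $q^2d\theta$ is $2/k$. Therefore
$$(2c^2+1)\int_0^tsq\ \ge\ \frac2k\int_0^tq^2=\frac2k\Big[\frac\pi4+\int_0^\xi\sqrt{1-\eta^2}\,d\eta\Big]\ \ge\ \frac{\pi(1+\xi)}{2k}.\qquad\square$$

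**Theorem 6.4**

We have $W_r>0$ for all $\varepsilon$, and for almost every $\varepsilon$
$$\varepsilon W_r'\ge\tfrac15W_r-\tfrac12W_t .$$
If $\alpha\le\pi/2$, the last term may be omitted.

**Proof:** Let $x_0\in H^1_0(\Omega^+)$ solve $Mx_0=q$. By (3.1), $0<x_0\le d$. By Lemma 2.1, $\bar x_0/s$ is non-increasing. Put $e=x+\tilde x-x_0$ in $\Omega^+$. For every even function $f$ of $\theta$,
$$(x,f)=\int_0^\pi\bar x_0f+\int_0^\pi\bar e f .$$

Cons'ider $e$ first. It is non-negative, it vanishes on $\theta=\alpha$ and on $z=\pm\ell$, and $Me=-q1_D\le0$. Integration in $z$ gives $(h^3\bar e')'\ge0$ on $(0,\alpha)$, and $\bar e'(\alpha-)\le0$. Thus $j=-\bar e'$ is non-negative and non-increasing on $(0,\pi)$. Integrating by parts,
$$\int_0^\pi\bar e\cos\theta=\int_0^\pi jq\ge0,\qquad \int_0^\pi\bar e\,\omega=\int_0^\pi j\,\big(3\Theta+\tfrac45q\big)\ge0 .$$
The second inequality follows from (2.4), since $\Theta(\theta)\ge|\Theta(\pi-\theta)|$ for $0\le\theta\le\pi/2$.

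Now consider $x_0$. Since $s(\theta)>s(\pi-\theta)$ on $(0,\pi/2)$, we have $\int_0^ts\cos\theta>0$ for $0<t\le\pi$. As in (2.4), it follows that $\int\bar x_0\cos\theta>0$. Hence $W_r>0$.

Finally, Lemma 6.3, (2.4) and (3.2) give
$$\int_0^\pi\bar x_0\,\omega\ \ge\ -\frac12\int_0^\pi\bar x_0\,q\ \ge\ -\frac12(x,-q).$$
If $\alpha\le\pi/2$, the first assertion of Lemma 6.3 shows that the left side is non-negative. The theorem now follows from (6.1). $\square$

## 7. The relationship between the load and the position of the journal

**Theorem 7.1**

Let $0<\alpha\le\pi$ and $\ell>0$. For problem (1.1), the magnitude $|W|$ is a continuous, strictly increasing function of $\varepsilon$ which maps $(0,1)$ onto $(0,\infty)$. The component $W_t$ is strictly increasing. If $\alpha\le\pi/2$, so is $W_r$.

**Proof:** Both components are positive and locally Lipschitz. By Theorems 5.1 and 6.4, for almost every $\varepsilon$,
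$$\frac\varepsilon2\,\frac{d}{d\varepsilon}|W|^2\ \ge\ \frac15W_r^2-\frac12W_rW_t+\frac8{25}W_t^2=\frac15\Big(W_r-\frac54W_t\Big)^2+\frac3{400}W_t^2>0 .$$
Thus $|W|$ is strictly increasing. The statements about the components follow directly from the same two theorems.

The identity $a(x,x)=(x,-q)$ gives $\|x\|_{H^1}=O(\delta^{-3})$. Hence $|W|=O(c^2/\delta^3)\to0$ as $\varepsilon\to0$. As $\varepsilon\to1$, we have $\lambda\sim3/[8(1-\varepsilon)]$, which is not integrable. So $W_t\to\infty$, by Theorem 5.1. $\square$

By Theorem 3.1(i), moving the exit edge to any $\theta=\beta$ with $\min(\alpha,\pi/2)\le\beta\le\pi$ does not change the pressure. Theorem 7.1 therefore holds for these arcs too.

Identify the cross-section of the bearing with the complex plane, oriented by the rotation. If the centre of the journal is at $\varepsilon e^{i\varphi}$, in units of the clearance, the film supports the load
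$$F(\varepsilon e^{i\varphi})=e^{i\varphi}\big(W_r(\varepsilon)-iW_t(\varepsilon)\big),\qquad F(0)=0 .$$

**Theorem 7.2**

For the full bearing fed at the widest gap ($\alpha=\pi$), and for every $\ell>0$, the map $F$ is a homeomorphism of the open unit disc onto the plane. That is, each load has exactly one equilibrium position, and this position depends continuously on the load.

**Proof:** By Theorem 7.1, $|F|$ determines $\varepsilon\in[0,1)$ uniquely and continuously. If $F\ne0$, then $e^{i\varphi}=F/(W_r-iW_t)$. $\square$

## 8. A partial bearing with two equilibria

We now consider a partial bearing whose edges are fixed in space. Let it occupy $(0,\beta)\times(-\ell,\ell)$, where $\theta$ is now measured from the exit edge against the direction of rotation. If the gap is widest at $\theta=\tau$, then $H=1+\varepsilon\cos(\theta-\tau)$, and $P$ solves (1.1) on this rectangle with $H'$ replaced by $-H'$. The position of the journal is described by $(\varepsilon,\tau)$, and the load is $F=\int Pe^{i\theta}$.

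**Theorem 8.1**

Let $0<\beta\le\pi$ and $\ell>0$. There is a non-empty open set of loads each of which is supported in at least two different positions.

**Proof:** Let $0<\tau<\beta/2$. Apply the least element property to the function which equals $\int_\theta^{2\tau}[H-H(2\tau)]H^{-3}$ for $\theta\le2\tau$ and is zero beyond. This shows that $P=0$ for $\theta\ge2\tau$. Hence
$$u(t,z)=\frac{(1+\varepsilon)^3}{\varepsilon\tau^3}\,P(\tau t,z)$$
minimizes
$$\int_{-\ell}^{\ell}\!\int_0^2\Big[\frac{H(\tau t)^3}{2(1+\varepsilon)^3}\,(u_t^2+\tau^2u_z^2)+\frac{\sin(\tau(t-1))}{\tau}\,u\Big]dt\,dz$$
among the non-negative functions in $H^1_0((0,2)\times(-\ell,\ell))$.

Let $\tau\to0$, with $\varepsilon$ varying arbitrarily. The minimizers are bounded in $L^2(-\ell,\ell;H^1_0(0,2))$. By lower semicontinuity and comparison with smooth functions, every weak limit minimizes $\iint[\frac12u_t^2+(t-1)u]$ subject to $u\ge0$.

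For each $z$, this is the one-dimensional problem solved by Cryer and Dempster [1978, section 6]. Its solution is $t(t-\frac32)^2/6$ for $t\le\frac32$, and zero otherwise. This function has integral $9/128$ and centroid $3/5$. Therefore, uniformly for $\frac14\le\varepsilon\le\frac34$,
$$\arg F=\tau\big(\tfrac35+o(1)\big),\qquad \frac{|F|}{C(\arg F)^4}=\frac{\varepsilon}{(1+\varepsilon)^3}+o(1),\qquad C=\frac{9\ell}{64}\Big(\frac53\Big)^4. \tag{8.1}$$
The function $\varepsilon/(1+\varepsilon)^3$ is less than $0.14$ at $\varepsilon=\frac14$ and at $\varepsilon=\frac34$. It exceeds $0.148$ at $\varepsilon=\frac12$.

Let $0.141<m<0.147$, and let $\eta>0$ be small. Consider the equations
$$\arg F=\eta,\qquad \frac{|F|}{C(\arg F)^4}=m$$
on the two rectangles given by $\eta\le\tau\le2\eta$ together with $\frac14\le\varepsilon\le\frac12$ or $\frac12\le\varepsilon\le\frac34$. The load is continuous in $(\varepsilon,\tau)$. By (8.1) and the Poincaré–Miranda theorem, each rectangle contains a solution. No solution lies on $\varepsilon=\frac12$, so the two solutions are distinct. Both support the load $Cm\eta^4e^{i\eta}$, and these loads fill an open set. $\square$

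The loads in this example are light and are directed close to the exit edge. We do not know which loads on a fixed partial bearing have a unique equilibrium position.

## REFERENCES

Alvino, A., Trombetti, G., Díaz, J. I., and Lions, P.-L.: Elliptic equations and Steiner symmetrization. Comm. Pure Appl. Math. 49, 217–236 (1996).

Caffarelli, L. A.: The regularity of free boundaries in higher dimensions. Acta Math. 139, 155–184 (1977).

Cimatti, G.: On a problem of the theory of lubrication governed by a variational inequality. Appl. Math. Optim. 3, 227–242 (1977).

Ciuperca, I. S., Jai, M., and Tello, J. I.: On the existence of solutions of equilibria in lubricated journal bearings. SIAM J. Math. Anal. 40, 2316–2327 (2009).

Cryer, C. W., and Dempster, M. A. H.: Equivalence of linear complementarity problems and linear programs in vector lattice Hilbert spaces. Technical Summary Report 1889, Mathematics Research Center, University of Wisconsin, Madison (1978).

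Gidas, B., Ni, W.-M., and Nirenberg, L.: Symmetry and related properties via the maximum principle. Comm. Math. Phys. 68, 209–243 (1979).

Kinderlehrer, D., and Nirenberg, L.: Regularity in free boundary problems. Ann. Scuola Norm. Sup. Pisa (4) 4, 373–391 (1977).

Kinderlehrer, D., and Stampacchia, G.: An Introduction to Variational Inequalities and Their Applications. New York: Academic Press (1980).

Mignot, F.: Contrôle dans les inéquations variationelles elliptiques. J. Functional Analysis 22, 130–185 (1976).

Pinkus, O., and Sternlicht, B.: Theory of Hydrodynamic Lubrication. New York: McGraw-Hill (1961).

Raimondi, A. A., and Boyd, J.: A solution for the finite journal bearing and its application to analysis and design, III. ASLE Trans. 1, 194–209 (1958).

Sommerfeld, A.: Zur hydrodynamischen Theorie der Schmiermittelreibung. Z. Math. Phys. 50, 97–155 (1904).
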